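# Simple regret for every reservoir of arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pure exploration with a fixed budget when arms are drawn from a reservoir. Known optimality results cover particular families of reservoirs, and mostly hold up to logarithmic factors or only asymptotically. We determine the smallest probability with which the simple regret can exceed a given level, for every reservoir, every level and every budget. For arbitrary reward distributions, one stopping problem on a single arm gives the logarithm of this probability within a factor 2, and gives the error exponent exactly. An algorithm that stores only one arm attains both. For Gaussian rewards we solve the stopping problem in closed form, up to universal constants. We also treat three cases in which the reservoir is unknown. One of them gives the minimax simple regret in the model of Carpentier and Valko for every regularity and every confidence level.

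## 1 Introduction

In drug screening and hyperparameter search, new candidates are plentiful but evaluating them is noisy and costly. The *infinitely many armed bandit* (Berry et al., 1997) models this situation. At each of $n$ steps, the learner pulls either an arm it has seen or a new arm drawn from a *reservoir*.

Carpentier and Valko (2015) asked how good an arm the learner can return at the end, as measured by the *simple regret* $r_n$. They assumed that a fraction of order $\varepsilon^\beta$ of the arms is $\varepsilon$-optimal. They obtained the rate $\max(n^{-1/2},n^{-1/\beta})$, which is optimal at constant confidence, up to logarithmic factors when $\beta\ge2$.

Other reservoirs have led to quite different answers. Suppose a fraction $p$ of the arms is optimal and the rest are worse by at least $\Delta$. Then de Heide et al. (2021) show that the logarithm of the minimax error probability is of order $-np\Delta^2$, up to a factor $\log n$. When only a quantile of the reservoir is prescribed, Gong and Sellke (2023) show that it is asymptotically $-cn/\log^2n$ in the worst case, and they identify $c$. Katz-Samuels and Jamieson (2020) and Zhao et al. (2023) give instance-dependent bounds with logarithmic gaps.

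This leaves the basic question open: *given a reservoir, a budget and an accuracy $\varepsilon$, how small can $\mathbb P(r_n>\varepsilon)$ be?* Call this minimum $\delta_n^*$. Our results are as follows.

- For every reservoir of arbitrary reward distributions and every $n$,
$$n\lambda_n\le\log(1/\delta_n^*)\le 2n\lambda_n,$$
where $\lambda_n$ comes from a stopping problem on one arm. The error exponent is exactly $\lim\lambda_n$.
- For Gaussian rewards, $\log(1/\delta_n^*)$ is within universal constant factors of $n/\Gamma_n$, for an explicit functional $\Gamma_n$ of the reservoir. Both bounds use the same budget and the same accuracy.
- We give three extensions to unknown reservoirs:
  - In a convex class, the minimax exponent is that of the hardest member.
  - In the $\beta$-regular class, we find the minimax budget for all $\beta$ and all confidence levels.
  - With no knowledge at all, $n(2+\log n)$ pulls are enough to match every algorithm that knows the reservoir and makes $n$ pulls.

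Several ideas come from earlier work. Strategies that never return to a discarded arm appear in Berry et al. (1997). Chandrasekaran and Karp (2014) find an optimal strategy for the *expected* number of pulls with two types of coins. For general reservoirs, near-optimality of non-recalling strategies appears as an assumption in Aziz et al. (2018). Exponential costs in bandits were studied by Denardo et al. (2007).

The slowly falling rejection threshold is due to Grossman and Moshkovitz (2016). The slowly declining arm in our lower bound follows Gong and Sellke (2023). The entropy in $\Gamma_n$, and the idea of bounding it through separated time windows, come from the gap entropy of Chen and Li (2016). Their conjecture concerns finitely many arms at fixed confidence, and was proved by Aronow et al. (2026) and Yao et al. (2026). Our proofs use none of these results.

## 2 Setting

**Learning setting.** The *arm reservoir distribution* $\tilde{\mathcal L}$ is a law on reward distributions $\nu$ that have a mean $\mu$. We write $\mathcal L$ for the law of $\mu$. Arms $\nu_1,\nu_2,\dots$ are drawn independently from $\tilde{\mathcal L}$, and a pull of arm $k$ returns an independent sample from $\nu_k$. A possibly randomized algorithm makes $n$ pulls and returns an arm $\hat k$, which it need not have pulled. If $\mathcal L$ has a finite right end point $\bar\mu^*$, the simple regret is $r_n=\bar\mu^*-\mu_{\hat k}$.

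Fix a loss $f=f(\nu)\in[0,1]$ with $\mathbb Ef>0$, and let
$$\delta_n^*=\inf\mathbb E f(\nu_{\hat k}).$$
The infimum is over all algorithms, including those that know $\tilde{\mathcal L}$. The main case is $f=\mathbf 1\{\mu<\theta\}$. For $\theta=\bar\mu^*-\varepsilon$, the number $\delta_n^*$ is then the least possible value of $\mathbb P(r_n>\varepsilon)$.

**Assumption on the samples.** Theorems 1 and 2 need no assumption. Theorems 3 and 4 assume $\nu=\mathcal N(\mu,1)$, as does the lower bound proof of Carpentier and Valko. The algorithmic half of Theorem 3 holds for all 1-sub-Gaussian rewards.

**Tests on one arm.** A *test of horizon $n$* is a possibly randomized stopping time $\tau\in\{1,\dots,n-1\}\cup\{\infty\}$ for the samples of one arm drawn from the reservoir. The arm is discarded after $\tau$ pulls, or kept if $\tau=\infty$. Define
$$J_n(\lambda,\tau)=\mathbb E\left[e^{\lambda\tau}\mathbf 1\{\tau<\infty\}+e^{\lambda n}f\,\mathbf 1\{\tau=\infty\}\right],$$
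$$\lambda_n=\max\{\lambda\ge0:\ \min_\tau J_n(\lambda,\tau)\le1\}.$$
The minimum is computed by backward induction on one arm. Appendix A shows that $\lambda_n$ is well defined and nonincreasing in $n$.

## 3 Main results

We first give a lower bound for all algorithms, then an algorithm that matches it. We then evaluate both for Gaussian rewards.

### 3.1 Lower bounds

**Theorem 1 (Lower bounds).** *For every reservoir, every loss and all $m,n\ge1$,*
$$\delta_n^*\ge e^{-(n+m)\lambda_m}.$$

The proof is in Appendix C.1. The bound covers algorithms that interleave any number of arms and revisit them freely.

### 3.2 TARE and its upper bounds

> **Algorithm 1: TARE (Test And REplace)**
>
> **Parameter:** a test $\tau$ of horizon $n$.
>
> Draw an arm and pull it until the test discards it. Then draw a new arm and restart the test.
>
> **Output:** the arm in hand when the budget ends.

**Theorem 2 (Upper bounds).** *If $\lambda\ge0$ and $J_n(\lambda,\tau)\le1$, then TARE stopped after any $t\le n$ pulls has expected loss at most $e^{-\lambda t}$. In particular, $\delta_n^*\le e^{-n\lambda_n}$.*

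Taking $m=n$ in Theorem 1 gives the first claim below. Letting $n\to\infty$ and then $m\to\infty$ gives the second.

**Corollary 1.** *For every reservoir and every loss,*
$$n\lambda_n\le\log\frac1{\delta_n^*}\le2n\lambda_n\quad\text{for all }n,\qquad \lim_{n\to\infty}\frac1n\log\frac1{\delta_n^*}=\lambda_\infty:=\lim_{n\to\infty}\lambda_n.$$

**Discussion.** Revisiting arms never improves the error exponent. At a finite budget it can at most square the bound $e^{-n\lambda_n}$ achieved by TARE. Both ends of Corollary 1 are attained: the left by uninformative rewards, and the right by noiseless rewards with $n=1$.

The exponent can be explicit. Suppose a fraction $p\le1/2$ of coins has bias $(1+\Delta)/2$, the others have bias $(1-\Delta)/2$, and we want a coin of the first kind. For $0<\Delta<1$, Appendix D.3 shows that
$$\lambda_\infty=-\log\left(1-\frac{2p(1-p)\Delta^2}{1+(1-2p)\Delta}\right).$$

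### 3.3 A closed form for Gaussian rewards

Let $f=\mathbf 1\{\mu<\theta\}$ and $p(b)=\mathcal L([b,\infty))$. Fix a level $b\ge\theta$ with $p(b)>0$ and an integer $I\ge0$, and put $w=2^{-I}$.

Assign each mean $\mu$ to a *shell*: the largest $i\in\{0,\dots,I\}$ with $\mu\ge b-2^{-i}$, or shell $0$ if there is none. Let $h_i=4^i\mathcal L(\text{shell }i)$ and $h=\sum_ih_i$. The *screening cost* is
$$H(b,I)=\frac1{p(b)}\sum_{i=0}^Ih_i\log\frac{eh}{h_i}.$$
Call $(b,I)$ *admissible* if some $x\in[\theta,b]$ satisfies
$$\left(1+\log^+\frac{p(b)}{\mathcal L([x-w,x))}\right)e^{(x-\theta)/w}\ \ge\ nw^2.\tag{1}$$
The left side is infinite if the band $[x-w,x)$ has no mass. Finally, let
$$\Gamma_n=\inf\{H(b,I):(b,I)\text{ admissible}\}.$$

**Theorem 3.** *There are universal constants $c,C>0$ such that, for every reservoir of arms $\mathcal N(\mu,1)$, every $\theta$ with $0<p(\theta)\le1/2$ and every $n\ge1$,*
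$$\exp(-Cn/\Gamma_n)\le\delta_n^*\le\exp(-cn/\Gamma_n).$$

*Short proof sketch.* By Corollary 1, it suffices to show that $\lambda_n\asymp1/\Gamma_n$. Finding a candidate above $b$, at resolution $w$, costs $H(b,I)$ pulls. The candidate must then be watched for the rest of the budget, and late rejections must be exponentially rare.

There are two ways to make them rare. The rejection threshold can rest in a band where the reservoir has little mass, or it can fall by order $w$ each time the sample size doubles. These give the two factors in (1). Appendix B.2 builds such a test. Appendices C.2 to C.4 show that an optimal test cannot do better.

**Discussion.** The formula contains the known regimes. With mass $p\le1/2$ at $\theta$ and the rest at $\theta-\Delta$, where $\Delta\le1$, it gives $\log(1/\delta_n^*)\asymp p\max(1,n\Delta^2)$. For the uniform reservoir and $n\varepsilon^2\ge2$, it gives $n\varepsilon^2/\log^2(n\varepsilon^2)$. This is the order found by Gong and Sellke, now uniformly in $n$ and $\varepsilon$, though without their exact constant.

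The formula also shows what separates these regimes. The error decays exponentially in $n$ exactly when some band $[x-w,x)$ with $x\ge\theta$ and $p(x)>0$ has no mass.

## 4 Extensions

The optimal test depends on the reservoir. We now remove this knowledge in three ways.

### 4.1 Convex classes of reservoirs

**Corollary 2.** *Let rewards take values in a fixed finite set. Let $\mathcal S$ be a convex set of reservoirs, and let $\lambda_n(\mathcal S)$ be the infimum of $\lambda_n$ over $\mathcal S$. For all $m,n\ge1$, the minimax expected loss over $\mathcal S$ lies between $e^{-(n+m)\lambda_m(\mathcal S)}$ and $e^{-n\lambda_n(\mathcal S)}$.*

*Proof.* Theorem 1 gives the lower bound. There are finitely many deterministic tests, and $J_n$ is affine in the reservoir. By the minimax theorem, one randomized test has $J_n(\lambda_n(\mathcal S),\tau)\le1$ throughout $\mathcal S$. Apply Theorem 2. ∎

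### 4.2 Case of $\beta$-regular reservoirs with unknown $\bar\mu^*$

Let $\mathcal S_\beta$ be the class, assumed nonempty, of reservoirs of 1-sub-Gaussian arms that satisfy
$$\tilde Ez^\beta\le\mathbb P(\mu\ge\bar\mu^*-z)\le\tilde E'z^\beta\qquad(0\le z\le\tilde B).$$
Let $N(\varepsilon,\delta)$ be the least budget with which one algorithm has $\mathbb P(r_n>\varepsilon)\le\delta$ throughout $\mathcal S_\beta$. Put
$$H_\beta(\varepsilon)=\begin{cases}\varepsilon^{-2}&\beta<2,\\ \varepsilon^{-2}\log(1/\varepsilon)\log\log(1/\varepsilon)&\beta=2,\\ \varepsilon^{-\beta}&\beta>2.\end{cases}$$

**Corollary 3.** *For all $\delta\le1/e$ and all small enough $\varepsilon$,*
$$N(\varepsilon,\delta)\asymp\log\frac1\delta\left(H_\beta(\varepsilon)+\frac{(\log\log(1/\delta))^2}{\varepsilon^2}\right).$$
*The constants and the range of $\varepsilon$ depend only on $\beta,\tilde E,\tilde E',\tilde B$.*

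**Discussion.** Carpentier and Valko conjectured a lower bound $(\log n/n)^{1/\beta}$ for $\beta\ge2$. At constant confidence, the rate is in fact $n^{-1/\beta}$ for $\beta>2$ and $\sqrt{\log n\log\log n/n}$ for $\beta=2$. For $\beta<2$, their confidence factor $\log(1/\delta)(\log\log(1/\delta))^{96}$ improves to $\sqrt{\log(1/\delta)}\,(1+\log\log(1/\delta))$, and this is optimal.

### 4.3 Dealing with an entirely unknown reservoir

Put $N_t=\lfloor n/t\rfloor+1$. *Harmonic elimination* draws $N_1$ arms. In round $t=1,\dots,n$, it keeps the $N_t$ remaining arms with the largest sums and pulls each of them once. It returns the remaining arm with the largest sum. This is essentially Successive Rejects (Audibert et al., 2010), and it makes at most $n(2+\log n)$ pulls.

**Theorem 4.** *For every reservoir of arms $\mathcal N(\mu,1)$, the mean returned by harmonic elimination stochastically dominates the mean returned by any algorithm with $n$ pulls, even one that knows the reservoir.*

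So the upper bound of Theorem 3 holds for all $\theta$ at once, with no knowledge of the reservoir, at a logarithmic cost in the budget. The proof adapts the monotone coupling used for branching random walks with selection (Bérard and Gouéré, 2010).

**Conclusion.** Fixed-budget exploration of a reservoir reduces to testing one arm, and for Gaussian rewards the resulting complexity is explicit. We have not optimized the constants in Theorem 3, and we have run no simulations.

## Appendix A. Additional notation

Except in Appendix D, $c$ and $C$ denote universal constants.

**Backward induction.** Let $\mathcal F_t$ be generated by the first $t$ samples of one arm, and let $f_t=\mathbb E[f\mid\mathcal F_t]$. For a horizon $m$ and $\lambda\ge0$, put
$$\varphi_t=f_t\quad(t\ge m),\qquad\varphi_t=\min\{1,e^\lambda\mathbb E[\varphi_{t+1}\mid\mathcal F_t]\}\quad(0\le t<m).\tag{2}$$
Then $\min_\tau J_m(\lambda,\tau)=e^\lambda\mathbb E\varphi_1$. The minimum is attained by discarding at the first $1\le t<m$ with $e^\lambda\mathbb E[\varphi_{t+1}\mid\mathcal F_t]>1$.

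This minimum is continuous and nondecreasing in $\lambda$. It is at most 1 at $\lambda=0$, and it is at least $e^\lambda\mathbb Ef$. Hence $\lambda_m$ is well defined. Truncating a test to a shorter horizon does not increase its cost, so $\lambda_m$ is nonincreasing.

**Concentration.** Let $\hat\mu_t$ be the empirical mean of $t$ samples from a 1-sub-Gaussian arm. Ville's inequality gives, for $s,z>0$,
$$\mathbb P(\exists t\ge s:\hat\mu_t\le\mu-z)\le e^{-sz^2/2},\tag{3}$$
and the same bound for upward deviations.

**Monotonicity.** For Gaussian arms, let $S_t$ be the sum of the first $t$ samples. Given $S_t=y$, the posterior of $\mu$ is proportional to $e^{\mu y-t\mu^2/2}\mathcal L(d\mu)$. So both $\mu$ and $S_{t+1}$ are stochastically increasing in $y$.

For $f=\mathbf 1\{\mu<\theta\}$, induction in (2) shows that $\varphi_t$ is a nonincreasing function of $S_t$. The optimal test therefore discards when $S_t$ enters a lower half-line. Its stopping time is then stochastically nondecreasing in $\mu$.

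**The screening cost.** By Gibbs' inequality,
$$p(b)H(b,I)=\inf\Big\{\sum_ih_i\log(e/q_i):\ q_i>0,\ \sum_iq_i\le1\Big\}.\tag{4}$$
Splitting $q_I$ into two halves shows that $H(b,I+1)\le8H(b,I)$. Also, $p(b)H(b,I)\ge h\ge4^Ip(b-w)$.

## Appendix B. Full proofs of the upper bounds

### B.1 Proof of Theorem 2

Let $\delta(t)$ be the expected loss of TARE after $t$ pulls, so that $\delta(0)\le1$. Conditioning on the fate of the first arm gives
$$\delta(t)=\sum_{s\le t}\mathbb P(\tau=s)\,\delta(t-s)+\mathbb E[f\mathbf 1\{\tau>t\}].$$
By induction on $t\le n$,
$$e^{\lambda t}\delta(t)\le\mathbb E[e^{\lambda\tau}\mathbf 1\{\tau\le t\}+e^{\lambda t}f\mathbf 1\{\tau>t\}]\le J_n(\lambda,\tau)\le1.\qquad∎$$

### B.2 Upper bound in Theorem 3

**Lemma 1.** *Fix $b\ge x\ge\theta$, $w=2^{-I}$, weights $q$ as in (4), and $\ell\ge1$ with $nw^2\le\ell e^{(x-\theta)/w}$. There is a test $\tau$, depending only on these numbers and $n$, with the following property. Suppose a reservoir of 1-sub-Gaussian arms has $p=p(b)>0$ and, for some $H$,*
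$$\sum_ih_i\log(e/q_i)\le pH,\qquad\ell\le1+\log^+\frac p{\mathcal L([x-w,x))}.$$
*Then $J_n(c/H,\tau)\le1$.*

Apply the lemma to a nearly optimal admissible pair, with $H=2H(b,I)$ and with $\ell$ the minimum of $n$ and the first factor in (1). Theorem 2 then gives $\delta_n^*\le e^{-cn/\Gamma_n}$.

*Proof.* The hypothesis implies $Hw^2\ge1$. The test has two stages.

*Screening.* Pull the arm at most $4^I$ times. Discard it at time $t$ if, for some $i<I$,
$$t\ge t_i:=128\cdot4^i\log(e/q_i)\quad\text{and}\quad\hat\mu_t<b-2^{-i-2}.$$
By (3), an arm with $\mu\ge b$ is discarded with probability at most $\sum_i(q_i/e)^4\le e^{-4}$.

An arm in shell $i<I$ has $\mu<b-2^{-i-1}$, so it survives a time $t\ge t_i$ with probability at most $e^{-t4^{-i}/32}$. An arm in shell $I$ uses at most $4^I$ pulls. The duration $\tau_1$ of this stage therefore satisfies
$$\mathbb E\tau_1\le CpH,\qquad\mathbb P(\text{pass})\le w^2\,\mathbb E\tau_1\le CpHw^2.$$

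*Watching.* This stage uses fresh samples. Let $T_k=64\cdot2^k/w^2$, let $k_0=\lceil\log_2\ell\rceil$, and let
$$g_k=x-\tfrac w2-\tfrac w2(k-k_0)^+.$$
Discard the arm at the first $T_k$, $k\ge0$, at which the mean of the fresh samples is below $g_k$. Call this time $\tau_2$. If $\mu\ge b$, then $\tau_2<\infty$ has probability at most $e^{-8}$.

Consider the events $\{\tau_2=T_{j+1}\}$ for $j\ge0$, and $\{\tau_2>T_j,\ \mu<\theta\}$ for $T_j<n$. We claim that each occurs together with passing with probability at most $CpHw^2e^{-2^j}$.

- Suppose $j\ge k_0$. Since $g_j-g_{j+1}=w/2$, the first event requires a deviation of $w/4$ at time $T_j$ or $T_{j+1}$. For the second event, $T_j<n$ implies $(x-\theta)/w\ge(j-k_0+6)\log2$, and hence $g_j\ge\theta+w/2$. By (3), each event has probability at most $e^{-2^j}$ given the arm.
- Suppose $j<k_0$. Then $g_j=g_{j+1}=x-w/2$, and the same bound holds when $\mu\notin[x-w,x)$. Since $\ell>2^j\ge1$, this band has mass at most $pe^{1-\ell}\le pe^{1-2^j}$.

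The two stages are independent given the arm, so the claim follows.

Let $\tau^\circ$ be the overall discard time, and let $D=\{\tau^\circ<\infty\}\cup\{\mu<\theta\}$. Then $\mathbb P(D)\le1-p/2$. Summing the claim over $j\ge k$ gives
$$\mathbb P(\tau^\circ>2T_k,\ D)\le CpHw^2e^{-2^k}\qquad(T_k<n).$$
Let $\tau=\tau^\circ$ if $\tau^\circ<n$, and $\tau=\infty$ otherwise. Then
$$J_n(\lambda,\tau)\le\mathbb E[e^{\lambda(\tau^\circ\wedge n)}\mathbf 1_D]=\mathbb P(D)+\int_0^n\lambda e^{\lambda t}\,\mathbb P(\tau^\circ>t,D)\,dt.$$
Take $\lambda\le w^2/512$. The range $t\le2T_0$ contributes at most $2\lambda(\mathbb E\tau_1+2T_0\mathbb P(\text{pass}))\le C\lambda pH$. The range $[2T_k,4T_k)$ contributes at most $C\lambda pH\,2^ke^{-2^{k-1}}$. Hence $J_n\le1-p/2+C\lambda pH$, which is at most 1 for $\lambda=c/H$. ∎

## Appendix C. Full proofs of the lower bounds

### C.1 Proof of Theorem 1

Fix $\lambda>\lambda_m$ and define $\varphi_t$ by (2). Since $e^\lambda\mathbb E\varphi_1>1$, we have $\varphi_0=1$. For all $t\ge0$,
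$$0\le\varphi_t\le1,\qquad\mathbb E[\varphi_{t+1}\mid\mathcal F_t]\ge e^{-\lambda}\varphi_t,\qquad\varphi_t\le e^{\lambda m}f_t.$$
The last inequality follows by backward induction, because $f_t$ is a martingale.

Run any algorithm, and let $\Phi_s$ be the product over all arms of their current values of $\varphi$ after $s$ pulls. Unpulled arms contribute the factor 1. Given the history, the posterior of an arm depends only on its own samples. A pull changes one factor, so
$$\mathbb E[\Phi_{s+1}\mid\text{history}]\ge e^{-\lambda}\Phi_s,\qquad\text{and hence}\qquad\mathbb E\Phi_n\ge e^{-\lambda n}.$$
The product $\Phi_n$ is at most the factor of the returned arm. That factor is at most $e^{\lambda m}$ times the posterior loss of the arm. Thus $\mathbb Ef(\nu_{\hat k})\ge e^{-\lambda(n+m)}$. Let $\lambda\downarrow\lambda_m$. ∎

### C.2 Roadmap for Theorem 3

Put $\lambda=\lambda_n$. Since $0<p(\theta)\le1/2$, we have $0<\lambda\le\log2$. By Corollary 1, it suffices to prove that $\Gamma_n\le C/\lambda$. Section C.3 finds a level $b$ with screening cost at most $C/\lambda$. Section C.4 shows that this level is admissible at a slightly finer resolution.

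Let $\tau$ be the optimal monotone test from Appendix A. Write $\mathbb P_\mu$ for the law of an arm with mean $\mu$, and $\mathbb P$ for the mixture over $\mathcal L$. Under $\mathbb P_\mu$, embed the sums as $S_t=\mu t+W_t$, where $W$ is a Brownian motion. Put
$$a(\mu)=\mathbb P_\mu(\tau=\infty),\qquad D=\{\tau<\infty\}\cup\{\mu<\theta\},\qquad A=\mathbb P(D^c).$$
The function $a$ is continuous and nondecreasing. The condition $J_n(\lambda,\tau)\le1$ reads
$$\mathbb E[(e^{\lambda(\tau\wedge n)}-1)\mathbf 1_D]\le A.\tag{5}$$
In particular, $A>0$ and
$$\mathbb E[\tau\wedge t]\le A/\lambda+At\qquad(t\le n).\tag{6}$$

For real $t>0$, put $\psi=(\tau\wedge t)^2/t^2$ and
$$u(\mu,t)=\mathbb E_\mu\psi,\qquad v(\mu,t)=\mathbb E_\mu[\psi\mathbf 1\{\tau<t\}].$$
The function $u$ is nondecreasing in $\mu$ and nonincreasing in $t$. It equals 1 for $t\le1$, and $u(\mu,t)\ge a(\mu)$. It is absolutely continuous in $t$, with $\partial_tu=-2v/t$ almost everywhere.

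**Lemma 2.** *We have $\mathbb E_\mu[\psi\,|W_{\tau\wedge t}|]\le3\sqrt t\,u(\mu,t)$ and $|\partial_\mu\log u(\mu,t)|\le3\sqrt t$.*

*Proof.* Let $\sigma=\tau\wedge t$. The martingale $W_s^4-6sW_s^2+3s^2$ and the Cauchy–Schwarz inequality give $\mathbb E_\mu W_\sigma^4\le36\,\mathbb E_\mu\sigma^2=36t^2u$. Since $\psi\le1$, Hölder's inequality gives
$$\mathbb E_\mu[\psi|W_\sigma|]\le u^{3/4}(36t^2u)^{1/4}\le3\sqrt t\,u.$$
Differentiating the likelihood gives $\partial_\mu u=\mathbb E_\mu[\psi W_\sigma]$. ∎

### C.3 The cost of screening

Let $T=\min(n,1/\lambda)$, and choose $I$ with $4^I\le T<4^{I+1}$. For $j\ge1$, put
$$b_j=\inf\{\mu\ge\theta:a(\mu)\ge2^{-j}\}.$$
We keep only the indices $j$ with $b_j<\infty$ and $p(b_j)>0$. For $\mu\ge\theta$, the sum of $2^{-j}$ over all $j\ge1$ with $2^{-j}\le a(\mu)$ is at least $a(\mu)$. Integrating over $\mu$ gives
$$\sum_j2^{-j}p(b_j)\ge A.\tag{7}$$

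**Lemma 3.** $\ \sum_j2^{-j}p(b_j)H(b_j,I)\le C\,\mathbb E[\tau\wedge T].$

*Proof.* Fix $j$, and put $b=b_j$ and $\alpha=2^{-j}$, so that $u(b,t)\ge\alpha$ for all $t$. Let
$$T_j(\mu)=\sup\{t:u(\mu,t)\ge\alpha/8\},\qquad y_i=9\cdot4^{-i}\,T_j(b-2^{-i})\quad(i\ge1).$$
By Lemma 2, $u(b-2^{-i},4^i/9)\ge\alpha/e$, so $y_i\ge1$. The main step is to show that
$$\sum_{i\ge1}e^{-11y_i}\le\tfrac12.\tag{8}$$

Fix $i$ with $y_i<\infty$, and put $\Delta=2^{-i}$ and $\mu=b-\Delta$. The function $u(\mu,\cdot)$ falls from $\alpha/4$ to $\alpha/8$ within $[4^i/9,\ y_i4^i/9]$. This interval has logarithmic length $\log y_i\le\sqrt{y_i}$. It therefore contains a time $t_i$ with
$$u(\mu,t_i)\le\alpha/4,\qquad v(\mu,t_i)\ge\alpha/(16\sqrt{y_i}).$$
We transfer these bounds to $b$, using $3\Delta\sqrt{t_i}\le\sqrt{y_i}$. Lemma 2 gives $u(b,t_i)\le\frac\alpha4e^{y_i}$. A change of measure, Jensen's inequality and Lemma 2 give
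$$\begin{aligned}v(b,t_i)&=\mathbb E_\mu\big[\psi\mathbf 1\{\tau<t_i\}e^{\Delta W_\tau-\Delta^2\tau/2}\big]\\&\ge v(\mu,t_i)\exp\Big(-3\Delta\sqrt{t_i}\,\frac{u(\mu,t_i)}{v(\mu,t_i)}-\frac{\Delta^2t_i}2\Big)\ge\frac\alpha{16}e^{-5y_i}.\end{aligned}$$

Let $G(t)=2\alpha\,v(b,t)/u(b,t)^2$. For $t\in[t_i,2t_i]$ we have $v(b,t)\ge v(b,t_i)/4$ and $u(b,t)\le u(b,t_i)$, so $G(t)\ge e^{-7y_i}/2$. On the other hand, $G(t)/t$ is the derivative of $\alpha/u(b,t)$, so $\int_0^\infty G(t)\,dt/t\le1$.

The windows $[t_i,2t_i]$ may overlap. But if $t$ lies in window $i$, then $4^i\le9t$ and $1/y_i\le2\cdot4^i/(9t)$. The sum of $1/y_i$ over all windows containing $t$ is thus at most $8/3$. Consequently,
$$\frac{\log2}2\sum_i\frac{e^{-7y_i}}{y_i}\le\frac83.$$
This gives $\sum_ie^{-8y_i}\le8$, and (8) follows because $y_i\ge1$.

Now let $y_0'=1$ and $y_i'=\min(y_i,4^{I-i})$ for $1\le i\le I$. By (8), the weights $q_i=e^{-11y_i'}$ sum to at most 1. By monotonicity, every $\mu$ in shell $i$ has $T\wedge T_j(\mu)\ge4^iy_i'/9$. Hence (4) gives
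$$p(b_j)H(b_j,I)\le108\int\big(T\wedge T_j(\mu)\big)\,\mathcal L(d\mu).$$
Finally, for each $\mu$,
$$\sum_j2^{-j}\big(T\wedge T_j(\mu)\big)\le\int_0^T\sum_{j\ge1}2^{-j}\mathbf 1\{2^{-j}\le8u(\mu,t)\}\,dt\le16\int_0^Tu(\mu,t)\,dt\le32\,\mathbb E_\mu[\tau\wedge T].$$
Integrating over $\mu$ proves the lemma. ∎

Call $j$ *cheap* if $H(b_j,I)\le C_1/\lambda$. By (6), (7) and Lemma 3, for a large enough universal $C_1\ge1$, the cheap indices contribute at least $A/2$ to the sum in (7). Let $j$ be the smallest cheap index, and put $b=b_j$, $\alpha=2^{-j}$ and $p=p(b)$.

If $n\le1/\lambda$, then $4^{I+1}>n$ and $(b,I+1)$ is admissible. Hence $\Gamma_n\le8C_1/\lambda$, as required.

From now on, assume $n>1/\lambda$. Then $w=2^{-I}$ satisfies $w^2/4<\lambda\le w^2$. Put $s=(b-\theta)/w$. Every $\mu\ge\theta$ lies in a shell with $4^i\ge1/(4w^2(1+s)^2)$. Therefore
$$p(\theta)\le4w^2(1+s)^2\,pH(b,I)\le16C_1(1+s)^2p.$$
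The cheap indices contribute at most $2\alpha p(\theta)$ to (7), so
$$A\le M\alpha p,\qquad\text{where }M=64C_1(1+s)^2.\tag{9}$$

### C.4 The cost of watching

Let $R$ be the smallest power of 2 that is at least $24\cdot64C_1$. Put $\rho=w/16$ and $w'=\rho/R=2^{-I'}$. We show that $(b,I')$ is admissible. Since $I'-I$ is a universal constant, this gives $\Gamma_n\le8^{I'-I}C_1/\lambda$ and completes the proof.

Suppose that $(b,I')$ is not admissible. With $U_x=[x-w',x)$, this means
$$\left(1+\log^+\frac p{\mathcal L(U_x)}\right)e^{(x-\theta)/w'}<nw'^2\qquad\text{for all }x\in[\theta,b].\tag{10}$$
Put $t_0=ne^{-(b-\theta)/\rho}$. Taking $x=b$ in (10) gives
$$\rho^2t_0\ge R^2e^{16(R-1)s}\ge R^2(1+s)^4\ge(24M)^2.\tag{11}$$
Since $\lambda>64\rho^2$, we also have $\lambda t_0\ge1$.

*Survivors at time $t_0$ look typical.* By monotonicity, (6) and (9),
$$u(b,t_0)\le\frac{\mathbb E_b[\tau\wedge t_0]}{t_0}\le\frac{\mathbb E[\tau\wedge t_0]}{p\,t_0}\le2M\alpha.$$
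Lemma 2, Markov's inequality and (11) give
$$\mathbb P_b(\tau>t_0,\ |W_{t_0}|>\rho t_0/2)\le\frac{12M\alpha}{\rho\sqrt{t_0}}\le\frac\alpha2.$$
Since $a(b)\ge\alpha$, it follows that $\mathbb P_b(\tau>t_0,\ |W_{t_0}|\le\rho t_0/2)\ge\alpha/2$.

*A slowly declining arm.* Let $\gamma(t)=b-\rho\log^+(t/t_0)$, so that $\gamma(n)=\theta$. Let $\mathbb Q$ be the law under which $S_t=\int_0^t\gamma(z)\,dz+W_t$, with $W$ a Brownian motion. It agrees with $\mathbb P_b$ up to time $t_0$. Define
$$\xi=\{\tau>t_0,\ |W_t|\le\rho t\text{ for all }t\ge t_0\}.$$
A Brownian motion ever crosses the line $z\mapsto\rho t_0/2+\rho z$ with probability $e^{-\rho^2t_0}$. Hence
$$\mathbb Q(\xi)\ge\tfrac\alpha2\big(1-2e^{-\rho^2t_0}\big)\ge\tfrac\alpha4.$$

Fix $t\in[t_0,n]$ and $\mu\in U_{\gamma(t)}$. Girsanov's formula and integration by parts give
$$\log\frac{d\mathbb P_\mu}{d\mathbb Q}\Big|_{\mathcal F_t}=(\mu-\gamma(t))W_t+\int_{t_0}^tW_z\gamma'(z)\,dz-\frac12\int_0^t(\mu-\gamma(z))^2dz.$$
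On $\xi$, each of the first two terms is at least $-\rho^2t$. Since $|\mu-\gamma(z)|\le\rho(1+\log(t/z))$, the last integral is at most $5\rho^2t$. The likelihood ratio is thus at least $e^{-5\rho^2t}$ on $\xi$.

Moreover, $e^{(\gamma(t)-\theta)/w'}\ge n/t$. So (10) gives $\mathcal L(U_{\gamma(t)})\ge pe^{-\rho^2t}$.

*The contradiction.* Let $\sigma=\tau\wedge n$. The event $\{\tau>t_0,\ \mu\in U_{\gamma(\sigma)}\}$ is contained in $D$. Indeed, either the arm is discarded, or $\sigma=n$ and $\mu<\theta$. On this event, $e^{\lambda\sigma}\le2(e^{\lambda\sigma}-1)$. By (5) and a change of measure at time $\sigma$,
$$2A\ge\mathbb E_{\mathbb Q}\left[\mathbf 1_\xi\,e^{\lambda\sigma}\int_{U_{\gamma(\sigma)}}\frac{d\mathbb P_\mu}{d\mathbb Q}\Big|_{\mathcal F_\sigma}\mathcal L(d\mu)\right]\ge\frac{\alpha p}4e^{(\lambda-6\rho^2)t_0}\ge\frac{\alpha p}4e^{\rho^2t_0}.$$
With (9), this gives $e^{\rho^2t_0}\le8M$, which contradicts (11). ∎

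## Appendix D. Remaining proofs

### D.1 Proof of Corollary 3

Here constants may depend on the parameters of the class. After enlarging $\tilde E'$, the upper bound in the definition of $\mathcal S_\beta$ holds for all $z\ge0$. Put $L=\log(1/\delta)$ and
$$\Psi(I)=\inf_q\sum_{i=0}^I2^{(2-\beta)i}\log(e/q_i).$$
This is of order $2^{(2-\beta)I}$ for $\beta<2$, of order $(I+1)\log(I+2)$ for $\beta=2$, and of order 1 for $\beta>2$. Hence $H_\beta(\varepsilon)\asymp\varepsilon^{-\beta}\Psi(I)$ when $2^{-I}\asymp\varepsilon$.

*Lower bound.* Take Gaussian arms with $\mathbb P(\bar\mu^*-\mu\le z)=\min(1,\tilde Ez^\beta)$, and let $\theta=\bar\mu^*-\varepsilon$. If $n$ pulls suffice, Theorem 3 gives an admissible pair with $n\gtrsim L\,H(b,I)$.

We have $p(b)\lesssim\varepsilon^\beta$. Every band in (1) has mass at least a constant times $\varepsilon^\beta\min(1,w/\varepsilon)^{\max(1,\beta)}$. So (1) yields $n\lesssim4^Ie^{2\varepsilon/w}$, and therefore
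$$L\,H(b,I)\lesssim4^Ie^{2\varepsilon/w}.\tag{12}$$
If $w\ge\varepsilon$, then $H(b,I)\ge4^Ip(b-w)/p(b)\gtrsim4^I(w/\varepsilon)^\beta$. Thus (12) forces $w\lesssim\varepsilon$ in every case.

Since $H(b,I)\ge4^I$, (12) also gives $e^{2\varepsilon/w}\gtrsim L$. Together, these bounds imply $H(b,I)\ge w^{-2}\gtrsim(\log L)^2/\varepsilon^2$. Finally, $h_i\gtrsim2^{(2-\beta)i}$ whenever $C\varepsilon\le2^{-i}\le c$, so $H(b,I)\gtrsim H_\beta(\varepsilon)$.

*Upper bound: locating $\bar\mu^*$.* Choose $\eta=2^{-I_0}\in(\varepsilon/8,\varepsilon/4]$, and let $q$ attain $\Psi(I_0)$. Draw $\lceil4/(\tilde E(\eta/4)^\beta)\rceil$ arms. With probability at least $1-e^{-4}$, one of them has gap at most $\eta/4$. Call it the marked arm.

Let $K_i=\lceil C'2^{\beta(I_0-i)}\rceil$. For large $C'$, Chernoff bounds show that, with probability at least $0.99$, for every $i\le I_0$ at most $K_i/2$ of the drawn arms have gap at most $2^{-i}$.

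In round $i=0,\dots,I_0$, give each remaining arm $\lceil C4^i\log(e/q_i)\rceil$ fresh pulls, and keep the $K_i$ arms with the best empirical means. Say that an arm *errs* if its empirical mean is off by more than $2^{-i}/4$. Each arm errs with probability at most $\kappa q_i$, where $\kappa$ can be made arbitrarily small by increasing $C$.

At most $2^{\beta+1}K_i$ arms enter round $i$. On the events above, the marked arm is lost in this round only if it errs or at least $K_i/2$ arms err. By Markov's inequality, this has probability at most $(1+2^{\beta+2})\kappa q_i$. The last round has $O(1)$ arms.

For small $\kappa$, the best empirical mean of the last round is therefore within $\eta$ of $\bar\mu^*$ with probability at least $3/4$. The procedure uses $O(\eta^{-\beta}\Psi(I_0))=O(H_\beta(\varepsilon))$ pulls. The median $\hat m$ of $O(L)$ independent repetitions is within $\eta$ of $\bar\mu^*$ with probability at least $1-\delta/2$.

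*Upper bound: running TARE.* Condition on this event and use fresh arms. Set $b=x=\hat m-2\eta$, $\theta=b-\eta$ and $\ell=1$. Then $\theta\ge\bar\mu^*-\varepsilon$ and $p(b)\gtrsim\eta^\beta$.

Let $I\ge I_0$ be the smallest integer with $4^I\ge H_\beta(\varepsilon)$ and $\eta2^I\ge\log L+C''$. Shell $i$ has mass $O(\max(2^{-i},\eta)^\beta)$. Use the weights $q_i/2$ for $i\le I_0$ and $2^{i-I-2}$ for $I_0<i\le I$. The hypothesis of Lemma 1 then holds with $H=C4^I$, where $C$ does not depend on $C''$.

By Theorem 2, a budget $n=O(L4^I)$ gives error at most $\delta/2$. The remaining condition $n4^{-I}\le e^{\eta2^I}$ holds for large $C''$. Since $4^I\lesssim H_\beta(\varepsilon)+(\log L)^2/\varepsilon^2$, the proof is complete. ∎

### D.2 Proof of Theorem 4

Fix $\theta$. Take any algorithm with $n$ pulls, and keep pulling its output until that arm has $n$ samples. For each $t\le n$, at most $N_t$ arms then receive a $t$-th pull. It suffices to show that harmonic elimination maximizes $\mathbb P(\mu_{\hat k}\ge\theta)$ among all algorithms that obey these quotas and return an arm with $n$ samples.

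We may assume that all $N_1$ first pulls come at the start. Suppose inductively that the algorithm begins with rounds $1,\dots,t$ of harmonic elimination. Rank the $N_t$ remaining arms by decreasing sum. The algorithm pulls at most $N=N_{t+1}$ of them again. We simulate it using only ranks $1,\dots,N$.

When the algorithm first asks for the arm of rank $j$, assign it as a stand-in the largest unassigned rank that is at most $\min(j,N)$. Such a rank exists. Otherwise, let $k$ be maximal such that ranks $1,\dots,k$ are all assigned. Then $j\le k<N$. Since rank $k+1$ is free, the $k$ requests served by these stand-ins all had rank at most $k$. Together with $j$, this gives $k+1$ distinct ranks that are at most $k$, which is impossible.

Each stand-in starts with a sum at least that of the arm it represents. To simulate a pull, pull the stand-in and apply its predictive distribution function to the new sum. This gives a uniform variable independent of the past. Apply the predictive quantile function of the simulated arm to that variable.

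The simulated run has the original law. By the monotonicity in Appendix A, each stand-in keeps a sum at least that of its simulated arm. So returning the stand-in of the output does not lower the success probability.

The new algorithm uses only the best $N_{t+1}$ arms, and it may pull each of them once before doing anything else. This completes the induction. After round $n$, the arm with the largest sum has the largest posterior probability of $\mu\ge\theta$. ∎

### D.3 The exponent for two types of coins

Put $z_\pm=(1\pm\Delta)/2$, $d=pz_-+(1-p)z_+$ and $1/y=d+z_+z_-/d$. The claimed exponent equals $\log y$.

Let $\tau$ be the first time that tails outnumber heads. For a coin of bias $z$, the value $\mathbb E[y^\tau\mathbf 1\{\tau<\infty\}]$ is the smaller root of $g=y(1-z+zg^2)$. Since $d^2\ge1/4\ge z_+z_-$, this root is $z_-/d$ for good coins and $z_+/d$ for bad coins. The average over the reservoir is 1. Bad coins are discarded almost surely, so truncating $\tau$ shows that $\lambda_n\ge\log y$ for all $n$.

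Conversely, suppose $\lambda:=\lambda_\infty>\log y$. The posterior depends only on the number $k$ of heads minus tails. Let $P$ be the predictive kernel of $k$, which is stochastically monotone. As the remaining horizon grows, the values in (2) increase to a positive, nonincreasing function $\varphi(k)$. It satisfies $\varphi=\min(1,e^\lambda P\varphi)$ and $e^\lambda P\varphi(0)\le1$.

Hence $\varphi=e^\lambda P\varphi$ for all $k\ge0$. Optional stopping and Fatou's lemma give
$$\varphi(0)\ge\varphi(-1)\,\mathbb E[e^{\lambda\tau}\mathbf 1\{\tau<\infty\}]>\varphi(-1),$$
which contradicts the monotonicity of $\varphi$. ∎
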